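# A recurrence method of length independent of accuracy and horizon for a special class of continuous time linear programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the continuous time linear program (SP) of Wen, Lur and Wu. It has $q$ variables and one integral constraint, with constant coefficients $\beta_j>0$, $\gamma_j\ge0$ and a nonnegative right-hand side. For rational data that are polynomial of degree at most $d$ on each of $P$ intervals, we give a recurrence with $O(Pdq\lambda_d(q))$ stages, where $\lambda_d$ is the Davenport–Schinzel function. This bound does not depend on the accuracy, the horizon or the coefficients. For fixed $d$ it is nearly quadratic in $q$, and for $d\ge2$ we show that $\Omega(dq^2)$ stages can be necessary. The recurrence yields exactly feasible primal and dual solutions with gap at most $2^{-n}(1+\|x\|_1)$, in time polynomial in $n$ and the binary length of the input. For nonnegative objective functions it attains relative error $2^{-n}$ in polynomial time. For objective functions that may change sign, approximation within a factor 2 is at least as hard as the sum-of-square-roots problem. For general bounded data we obtain an error bound and convergence in norm.

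**Keywords** Continuous time linear programming · Polynomial time algorithm · Error bound · Davenport–Schinzel sequences

## 1 Introduction

Fix a horizon $T>0$, constants $\beta_j,\gamma_j$, and functions $f_j,g$ on $[0,T]$, where $1\le j\le q$. We consider

$$
\begin{aligned}
(SP):\quad&\text{maximize } J(x)=\sum_{j=1}^q\int_0^Tf_j(t)x_j(t)\,dt\\
&\text{subject to }\sum_{j=1}^q\Big[\beta_jx_j(t)-\int_0^t\gamma_jx_j(s)\,ds\Big]\le g(t)\quad(0\le t\le T),
\end{aligned}
$$

and its dual

$$
\begin{aligned}
(DSP):\quad&\text{minimize } I(w)=\int_0^Tg(t)w(t)\,dt\\
&\text{subject to }\beta_jw(t)-\int_t^T\gamma_jw(s)\,ds\ge f_j(t)\quad(1\le j\le q,\ 0\le t\le T).
\end{aligned}
$$

The unknowns are nonnegative, bounded and measurable.

These are special cases of Bellman's bottleneck problems [3], whose duality theory goes back to Tyndall [15]. Wen, Lur and Wu [18] solved (SP) by a recurrence on $2^n$ equal subintervals. For continuous data they obtained feasible solutions, an explicit error bound [18, Theorems 2 and 3], and weak* convergence along a subsequence [18, Theorem 4]. If $g\not\equiv0$ and some $f_j$ takes a positive value, their bound is at least a constant times $2^{-n}$. Certifying an error $\epsilon$ therefore takes $\Omega(1/\epsilon)$ steps, and the bound also grows exponentially with the horizon. Wen, Lur and Lai [17] and Wu [19] carried piecewise constant discretization over to several constraints and to time-dependent matrices. Bampou and Kuhn [1] used polynomial decision rules. Weiss [16] and Shindin and Weiss [13] gave finite simplex-type algorithms for other classes with constant coefficients, without polynomial time bounds.

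The dual of (SP) reduces to a nonsmooth differential equation, so work on such equations is also relevant. Fearnley et al. [6] gave methods of higher, fixed order for the Bellman equations of continuous time Markov games. Their work is polynomial in the horizon and in $1/\epsilon$. Pouly and Graça [11] solve polynomial differential equations in time polynomial in $\log(1/\epsilon)$ and in the length of the solution curve. Sussmann [14] proved uniform bounds on the number of switchings for a fixed piecewise analytic vector field. We know of no earlier method for (SP) whose cost is polynomial in $q$, the degree, $\log(1/\epsilon)$ and $\log T$ together.

Assuming $\beta_j>0$, $\gamma_j\ge0$ and $g\ge0$, we prove the following.

- For rational piecewise polynomial data, $O(Pdq\lambda_d(q))$ stages give a feasible pair with gap at most $2^{-n}(1+\|x\|_1)$. The bit cost is polynomial in $n$ and the input length, with $T$, $\beta_j$ and $\gamma_j$ written in binary (Theorem 2).
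- If in addition all $f_j\ge0$, relative error $2^{-n}$ is attained in polynomial time (Theorem 3). Removing the sign condition would put the sum-of-square-roots problem in polynomial time (Example 3).
- For $P=1$, the bound on the number of stages is optimal up to a constant when $d=2$, and up to the factor $O(\lambda_d(q)/q)$ for each fixed $d>2$ (Example 2).
- For bounded data, approximation by piecewise polynomials gives an explicit error bound. Every maximizing sequence approaches the optimal set in $L^1$ (Theorems 4 and 5).

We make no claim about problems with several constraints.

The reduction in Lemma 1 is classical dynamic programming [3, 9], and is the continuous counterpart of [18, Theorem 1]. Our count combines a Rolle-type argument in the spirit of Khovanskii [8] with standard bounds for envelopes [12]. Example 3 follows the use of square-root sums and gap amplification by Etessami and Yannakakis [5].

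We write $\|x\|_1=\sum_j\int_0^T|x_j|$ and $V$ for the optimal value of (SP). Section 2 bounds the number of arcs of an optimal solution. Section 3 constructs the approximate solutions, Section 4 treats general data and convergence, and Section 5 gives examples.

## 2 The structure of optimal solutions

**Assumption**

(A1) The functions $f_j$ and $g$ are bounded and Borel measurable, and $g\ge0$.

(A2) $\beta_j>0$ and $\gamma_j\ge0$ for all $j$.

(A3) There is a partition of $[0,T]$ into $P$ intervals, called *pieces*, on each of which $f_1,\dots,f_q,g$ are polynomials of degree at most $d$, where $d\ge1$. An interior breakpoint belongs to the piece on its left.

We assume (A1) and (A2) throughout, and (A3) only where stated. Reverse time and put

$$c_j(t)=\frac{f_j(T-t)}{\beta_j},\qquad a_j=\frac{\gamma_j}{\beta_j},\qquad b(t)=g(T-t),\qquad u_j(t)=\beta_jx_j(T-t).$$

We keep the letter $w$ for the reversed dual variable. Add an idle activity with $c_0=0$ and $a_0=0$, whose level $u_0$ is the slack. Set $A=\max_ja_j$ and $\sigma=\min_j\beta_j$. The constraints become

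$$\sum_{j=0}^qu_j=b+y,\qquad y(t)=\int_t^T\sum_{j=0}^qa_ju_j,\qquad u_j\ge0,\tag{1}$$

$$w(t)\ge c_j(t)+a_j\int_0^tw\qquad(0\le j\le q).\tag{2}$$

For feasible $x$ and bounded $w$, Fubini's theorem gives

$$I(w)-J(x)=\sum_{j=0}^q\int_0^Tu_j(t)\Big[w(t)-c_j(t)-a_j\int_0^tw\Big]dt.\tag{3}$$

A *policy* is a Borel map $\pi:[0,T]\to\{0,\dots,q\}$. Its *arcs* are the maximal intervals on which it is constant. It generates a solution of (1) through

$$-y'=a_\pi(b+y),\qquad y(T)=0,\qquad u_\pi=b+y,\qquad u_j=0\ \ (j\ne\pi).\tag{4}$$

Let $\Phi(t,z)=\max_{0\le j\le q}\{c_j(t)+a_jz\}$. This function is nonnegative, and is nondecreasing and $A$-Lipschitz in $z$. Let $W$ be the absolutely continuous solution of $W'=\Phi(t,W)$ with $W(0)=0$, and put

$$w^*(t)=\Phi(t,W(t)),\qquad s_j=w^*-c_j-a_jW\ge0.$$

**Lemma 1** *The function $w^*$ satisfies (2), and $w\ge w^*$ for every solution $w$ of (2). Moreover $V=I(w^*)$, and every feasible $x$ satisfies*

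$$V-J(x)=\sum_{j=0}^q\int_0^Tu_js_j.\tag{5}$$

*Proof* Feasibility of $w^*$ is immediate. If $w$ satisfies (2), then $(w^*-w)^+(t)\le A\int_0^t(w^*-w)^+$, so $w\ge w^*$ by Gronwall's inequality. By (3), $I(w^*)-J(x)$ equals the right side of (5). This is nonnegative, and it vanishes for the policy that selects the least $j$ with $s_j(t)=0$. □

Let $\lambda_d(m)$ be the maximal length of a Davenport–Schinzel sequence of order $d$ on $m$ symbols. We use the following facts [10, 12]. The upper or lower envelope of $m$ polynomials of degree at most $d$ has at most $\lambda_d(m)$ polynomial parts. The function $\lambda_d$ is superadditive, $m\le\lambda_d(m)\le dm^2$, and $\lambda_2(m)=2m-1$. For fixed $d$ we have $\lambda_d(m)\le m2^{\alpha(m)^{O(1)}}$, where $\alpha$ is the inverse Ackermann function. Put

$$S=3d(q+1)\lambda_d(q).$$

Assume (A3), fix a piece, and fix a number $\varepsilon\in[0,1]$. For $a_i\ne a_j$ define the polynomials

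$$\varphi_{ij}=\frac{c_i-c_j}{a_j-a_i},\qquad R_{ij}=c_j+\varepsilon+a_j\varphi_{ij}-\varphi_{ij}'.$$

Both are symmetric in $i$ and $j$. Let

$$L_j=\max_{a_i<a_j}\varphi_{ij},\qquad U_j=\min_{a_i>a_j}\varphi_{ij},$$

with $\max\emptyset=-\infty$ and $\min\emptyset=\infty$.

Call $j$ *essential* at time $t$ if $L_j(t)<U_j(t)$ and $j$ is the least index maximizing $c_i(t)$ among those with $a_i=a_j$. In that case $\Phi(t,z)=c_j(t)+a_jz$ on the *strip* $[L_j(t),U_j(t)]$, whose finite ends we call *walls*. The strips of the essential activities are the intervals of linearity of $\Phi(t,\cdot)$. They cover $\mathbb R$, have disjoint interiors, and are ordered by slope.

The *cut points* of $j$ are the following interior points of the piece:

- the points where the polynomial representing $L_j$ or $U_j$ changes;
- the zeros of those polynomial parts of $U_j-L_j$ that do not vanish identically;
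- the zeros of each nonzero $R_{ij}$, and of each nonzero $c_i-c_j$ with $a_i=a_j$.

They divide the interior of the piece into open intervals $\Omega$. Each pair $(j,\Omega)$ is a *window*.

**Lemma 2** *Each piece has at most $S$ windows. In a window $(j,\Omega)$, the activity $j$ is essential either everywhere or nowhere. In the first case each wall is a single polynomial $\varphi_{ij}$, and the corresponding $R_{ij}$ is positive, negative or identically zero on $\Omega$.*

*Proof* Fix $j$. By superadditivity, points of the first kind divide the piece into at most $\lambda_d(q)$ intervals. Each interval contains at most $d$ points of the second kind. Each $i\ne j$ contributes at most $d$ points of the third kind. Hence $j$ has at most $(d+1)\lambda_d(q)+dq\le3d\lambda_d(q)$ windows. The other assertions follow from the definition of the cut points. □

**Theorem 1** *Under (A1)–(A3), some optimal solution of (SP) is generated by a policy with at most $PS$ arcs.*

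*Proof* Take $\varepsilon=0$, and let $\chi=\varphi_{ij}$ be a wall of an essential window $(j,\Omega)$. On $\Omega$ we have $\Phi(t,\chi)=c_j+a_j\chi$. Hence

$$(W-\chi)'=k(t)(W-\chi)+R_{ij}$$

for a measurable $k$ with $0\le k\le A$. By Lemma 2, $e^{-\int k}(W-\chi)$ is monotone on $\Omega$. Thus the sets $\{t\in\Omega:W\ge L_j\}$ and $\{t\in\Omega:W\le U_j\}$ are intervals, and so is their intersection. On that intersection $s_j=0$.

We obtain at most $PS$ intervals, covering all but finitely many points of $[0,T]$. They yield a policy with at most $PS$ arcs and $s_\pi=0$ almost everywhere. It is optimal by (5). □

## 3 Approximate solutions of (SP) and (DSP)

In this section we assume (A3) and that the data are *rational*. This means that $T$, $\beta_j$, $\gamma_j$, the breakpoints and all polynomial coefficients are rational. Let $\ell$ be their total binary length, with all $d+1$ coefficients of each polynomial listed. Let $n\in\mathbb N$ be the required precision. We write "poly" for a quantity bounded by a universal polynomial in $\ell$ and $n$.

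We use two standard facts.

(F1) Real roots of rational polynomials can be isolated, compared and approximated in polynomial time. For polynomials of polynomial length, distinct roots are at least $2^{-\mathrm{poly}}$ apart, and a nonzero value of one at a root of another has modulus at least $2^{-\mathrm{poly}}$ [2].

(F2) For rational $r$, the number $e^r$ can be computed in floating point with relative error $2^{-m}$, in time polynomial in $m$ and the length of $r$. This follows from [4] after reducing $r$ modulo $\ln2$.

An error in $W$ can be amplified by $e^{AT}$, which may be doubly exponential in $\ell$. We therefore do not try to stay close to $W$. We construct a trajectory with small residuals and bound its number of switches directly.

Choose an integer $\Gamma\ge2$ with $\log\Gamma=\mathrm{poly}$ that exceeds $T$ and all $a_j,\gamma_j$. We also require it to exceed, on every piece and for every $\varepsilon\in[0,1]$, the functions

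$$|b|,\quad |c_j|+1,\quad |c_j'|,\quad |\varphi_{ij}|,\quad |\varphi_{ij}'|,\quad |R_{ij}|.$$

Put

$$\bar N=18Pd^2q^2(q+1)\ge6PS,\qquad\varepsilon=2^{-n-1}\Gamma^{-2},\qquad\theta=\frac{\varepsilon}{3\Gamma\bar N}.$$

Form the cut points of all activities for this $\varepsilon$. By (F1), there is $\kappa=2^{-\mathrm{poly}}$ such that every essential strip has width at least $\kappa$ at every cut point. Choose a rational $h=2^{-\mathrm{poly}}$ with

$$h\le\theta/(8\Gamma^2),\qquad2\Gamma h<\kappa.$$

Within each piece, choose disjoint *short cells* with rational endpoints and positive length at most $h$. There is one at each end of the piece and one around each cut point, which lies in its interior. Each contains just one of these points. The closed intervals between short cells are the *regular cells*. By Lemma 2, a piece has at most $S$ cells of each kind.

On a regular cell, the essential activities and their polynomial walls are fixed. We truncate the top strip by the additional wall $z=\Gamma$.

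To *follow $j$ from $(s,z)$* means to solve

$$Z'=c_j+\varepsilon+a_jZ,\qquad Z(s)=z.\tag{6}$$

Suppose that $s$ lies in a regular cell and that $z$ lies in the strip of $j$. For a wall $\chi$ of that strip, let $D=Z-\chi$ if it is the lower wall and $D=\chi-Z$ if it is the upper wall. Then

$$D'=a_jD+\rho,\qquad D(s)\ge0.\tag{7}$$

Here $\rho=R_{ij}$ for a lower wall $\varphi_{ij}$, and $\rho=-R_{ij}$ for an upper wall $\varphi_{ij}$. For the wall $\Gamma$ we have $\rho=-\Phi(t,\Gamma)-\varepsilon$. In all cases $\rho$ has constant sign and $|\rho|\le2\Gamma^2$.

Call the wall an *exit* if $\rho<0$. By symmetry of $R_{ij}$, a wall is an exit for at most one of the two strips that it separates. If a wall is not an exit, $D$ remains nonnegative. If it is an exit, $e^{-a_jt}D$ decreases, and hence

$$D(t)\ge-\theta\quad\Longrightarrow\quad D\ge-\theta\ \text{ on }[s,t].\tag{8}$$

A *test* at time $t$ returns one of two answers. The answer *inside* certifies $D(t)\ge-\theta$ for all exits. The answer *outside* names an exit with $D(t)<0$. If both statements are true, either answer is allowed. The starting time $s$ counts as inside.

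**Algorithm 1** Start at $(s,z)=(0,0)$ and process the cells from left to right. Each use of an activity on an interval, possibly empty, is one *stage*.

*Step 1.* On a short cell $[s,e]$, choose $j$ maximizing $c_j(s)+a_jz$. Follow it from $(s,z)$ on $[s,e)$. Start the next cell with the same value $z$.

*Step 2.* On a regular cell $[s,e]$, choose an essential $j$ whose strip at time $s$ contains $z$, and go to Step 3.

*Step 3.* Test $e$ for the solution that follows $j$ from $(s,z)$.

- If $e$ is inside, follow $j$ on $[s,e)$. Start the next cell with a rational $z$ that lies in the strip of $j$ at time $e$ and within $2\theta$ of $Z(e)$.
- Otherwise, bisect $[s,e]$ to find an inside time $t'$ and an outside time $t''$ with $0<t''-t'\le h$. Let $\chi$ be the exit named at $t''$. Follow $j$ on $[s,t')$ and set $(s,z)=(t',\chi(t'))$. If $\chi=\Gamma$, go to Step 4. If not, replace $j$ by the activity on the other side of $\chi$ and repeat Step 3. We call this a *crossing*.

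*Step 4.* Start from $(s,\Gamma)$. On the rest of the current cell, and on each later cell, follow an activity maximizing $c_j+a_j\Gamma$ at the left endpoint. Continue $Z$ without jumps up to $T$.

The last stage includes $t=T$. The stages define a policy $\pi$ and a right-continuous function $Z$ with $Z(0)=0$, apart from jumps made at empty stages. The output is the list of stages, with their endpoints, activities and rational restart values. It specifies the solution $x$ generated by (4), and

$$w=c_\pi+\varepsilon+a_\pi Z.\tag{9}$$

**Lemma 3** *Algorithm 1 has at most $6PS$ stages.*

*Proof* We count crossings. Fix an essential window $(j,\Omega)$. To each stage before Step 4 that lies in a regular cell within $\Omega$, assign the *position* $\operatorname{sign}(a_i-a_j)$, where $i$ is the activity of the stage.

Inside a regular cell, the position changes only by a crossing of a wall of $j$. Each of these walls can be crossed in only one direction throughout $\Omega$. Thus the number of crossings into the window is at most one plus the number of short cells in $\Omega$ across which the position changes.

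Consider such a short cell $[s,e]$, with cut point $t^*$. The value $z$ lies in the strip of the preceding activity at time $s$, and in the strip of the following activity at time $e$. Since the position changes, some wall of $j$ takes the value $z$ during $[s,e]$. At time $t^*$, the strip of $j$ therefore meets $[z-\Gamma h,z+\Gamma h]$.

The essential strips at $t^*$, taken without the truncation, have disjoint interiors and widths at least $\kappa>2\Gamma h$. At most two of them meet this interval. Hence each short cell changes the position for at most two windows that contain it.

There are at most $PS$ windows and $PS$ short cells, so there are at most $3PS$ crossings. Every stage ends at a crossing, at the end of one of at most $2PS$ cells, or at the single passage to Step 4. The total is at most $5PS+1\le6PS$. □

**Lemma 4** *Each restart changes $Z$ by at most $2\theta$, and for all $t$,*

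$$0\le\Phi(t,Z)-c_\pi-a_\pi Z\le\Gamma\theta.\tag{10}$$

*Proof* We use induction over the stages. Wherever (10) holds, $Z'\ge\varepsilon-\Gamma\theta>0$. By Lemma 3 and the induction hypothesis, every starting value is therefore at least $-2\bar N\theta\ge-1$. Before Step 4 it is also at most $\Gamma$.

In Step 1,

$$|Z-z|\le2\Gamma^2he^{\Gamma h}\le\theta/2.$$

This bounds the jump. The expression in (10) starts at zero and is at most $2\Gamma h+\Gamma\theta/2\le\Gamma\theta$.

In Step 3, property (8) keeps $Z$ within $\theta$ of the strip. The expression in (10) vanishes on the strip and is $\Gamma$-Lipschitz in $Z$, so (10) follows. At the end of a cell, the jump is at most $2\theta$ by construction. At an exit, (7) and $D(t'')<0$ give

$$-\theta\le D(t')\le2\Gamma^2h\le\theta,$$

so the jump is at most $\theta$.

In Step 4, $Z$ starts at $\Gamma$, above all the $\varphi_{ij}$. While $Z\ge\Gamma$, only activities of largest slope can be maximizers. The expression in (10) is then zero on regular cells and at most $2\Gamma h$ on short cells. Hence $Z$ increases and remains at least $\Gamma$. □

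**Lemma 5** *Algorithm 1 uses polynomially many bit operations. In polynomial time one can also compute a floating point number $v$ with $|v-J(x)|\le2^{-n}(1+\|x\|_1)$.*

*Proof* To find the cut points, isolate and sort the roots of all nonzero polynomials $\varphi_{ij}-\varphi_{kj}$, $R_{ij}$ and $c_i-c_j$. Evaluation between consecutive roots identifies the polynomials representing $L_j$ and $U_j$. By (F1), this takes polynomial time.

The solution of (6) is $Q(t)+(z-Q(s))e^{a_j(t-s)}$, where $Q$ is a rational polynomial solution of the differential equation. Thus each $D(t)$ has the form $p+p'e^r$ with rational $p,p'$ and $r\ge0$.

If $p'=0$, the test is exact. Otherwise there is a polynomial threshold beyond which $|p'|e^r>|p|$, so that the sign is that of $p'$. Below this threshold, (F2) evaluates $D(t)$ to within $\theta/4$, which suffices for a test. The same evaluation gives the restart value at the end of a regular cell, where $Z$ lies in $[-1,\Gamma+\theta]$.

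Each bisection takes polynomially many tests and adds polynomially many bits to the time coordinate. New restart values are values of walls or approximations of polynomial length. Step 4 needs no values of $Z$. Lemma 3 now gives the first assertion.

For the second, consider a stage $[s,e)$ with activity $j$. By (4),

$$y(s)=e^{a_j(e-s)}y(e)+\int_s^ea_je^{a_j(t-s)}b(t)\,dt.$$

The integral has the form $p+p'e^r$. It is either zero or at least $a_j\int_s^eb\ge2^{-\mathrm{poly}}$. By (F2), it can be computed with relative error $2^{-m}$ in time polynomial in $m$, $\ell$ and $n$. All terms in the recurrence are nonnegative. Hence the values of $y$ at all stage endpoints can be computed with such relative accuracy as well.

Let $G$ be a rational polynomial with $G'-a_jG=c_j$. Then $(Gy)'=c_jy-a_jGb$, so

$$\int_s^ec_j(b+y)=[Gy]_s^e+\int_s^e(c_j+a_jG)b.$$

Thus $J(x)$ is a rational number plus a linear combination of the endpoint values of $y$, with rational coefficients of polynomial length. Finally,

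$$0\le y\le y(0)=\sum_j\gamma_j\int_0^Tx_j\le\Gamma\|x\|_1,\tag{11}$$

so a polynomial $m$ gives the required accuracy. □

**Theorem 2** *Suppose that (A1)–(A3) hold and the data are rational. For every $n$, Algorithm 1 uses at most $18Pd(q+1)\lambda_d(q)$ stages and a number of bit operations polynomial in $\ell$ and $n$. Its outputs $x$ and $w$ satisfy the constraints of (SP) and (DSP) at every time, and*

$$J(x)\le V\le I(w)\le J(x)+2^{-n}(1+\|x\|_1).\tag{12}$$

*Proof* The bounds on stages and bit operations are Lemmas 3 and 5. The solution $x$ is feasible by (4).

Let $K(t)$ be the sum of the jumps of $Z$ up to time $t$. Then $\int_0^tw=Z(t)-K(t)$ and $|K|\le2\bar N\theta$. For $0\le j\le q$, (9) and (10) give

$$w-c_j-a_j\int_0^tw\ge\varepsilon-\Gamma\theta-2\Gamma\bar N\theta\ge0.$$

Hence $w$ is feasible. For the selected activity,

$$w-c_\pi-a_\pi\int_0^tw=\varepsilon+a_\pi K\le2\varepsilon.\tag{13}$$

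By (3), (11) and (13),

$$I(w)-J(x)\le2\varepsilon\int_0^T(b+y)\le2\varepsilon\Gamma^2(1+\|x\|_1)=2^{-n}(1+\|x\|_1).$$

The remaining inequalities are weak duality. □

*Remark 1* Inequality (12) can be read as a backward error statement. If every unit profit $f_j$ is raised by $2^{-n}$, then $x$ earns at least $V-2^{-n}$.

For an absolute error, Gronwall's inequality applied to (1) gives

$$b+y\le\|g\|_\infty e^{AT},\qquad\|x\|_1\le\sigma^{-1}T\|g\|_\infty e^{AT}.\tag{14}$$

Absolute error $\epsilon$ therefore costs time polynomial in $\ell$, $AT$ and $\log(1/\epsilon)$, with the same bound on the stages. Some dependence on $AT$ is natural here, since the integer part of $V$ can have about $AT$ digits.

For nonnegative profits, that dependence disappears when the error is measured relative to $V$.

**Theorem 3** *Suppose that (A1)–(A3) hold, the data are rational, all $f_j\ge0$, and $V>0$. In time polynomial in $\ell$ and $n$ one can compute feasible $x,w$ and a floating point number $v$ with*

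$$I(w)-J(x)\le2^{-n}V,\qquad|v-V|\le2^{-n}V.$$

*Proof* On initial pieces of reversed time where all $c_j$ vanish identically, set $w=0$ and $x=0$. Delete these pieces, which does not change $V$. We may then assume that some $c_i$ is nonzero on the first piece.

Let $\tau$ be the minimum of $1/\Gamma$ and the length of that piece. Then $\mu=\int_0^\tau c_i$ is a positive rational of polynomial length, so $\mu\ge2^{-\mathrm{poly}}$.

Take any feasible $x$. On $[0,\tau)$, replace it by using activity $i$ alone at the constant level $u_i=y(\tau)$. The result is feasible. Since all profits are nonnegative, $V\ge\mu y(\tau)$. Also $-y'\le\Gamma(\Gamma+y)$, so $\Gamma+y(0)\le3(\Gamma+y(\tau))$. Therefore

$$\|x\|_1\le3\sigma^{-1}T(\Gamma+V/\mu).\tag{15}$$

Next, $W(t)\ge\int_0^tc_i$, and Lemma 1 gives

$$V\ge v_0:=\max_j\int_0^Tb(t)\Big[c_j(t)+a_j\int_0^tc_i\Big]dt.$$

If some $a_j>0$, then $v_0>0$, because $b$ is positive on a set of positive measure and $\int_0^tc_i>0$ for $t>0$. If all $a_j=0$, then $0<V\le\sum_j\int bc_j$, and again $v_0>0$. Being a rational of polynomial length, $v_0$ is at least $2^{-\mathrm{poly}}$.

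Together with (15), this gives $1+\|x\|_1\le2^mV$ for every feasible $x$, with a computable $m$ polynomial in $\ell$. Apply Theorem 2 and Lemma 5 with precision $n+m+1$. □

## 4 General data and convergence of approximate solutions

We now drop (A3). Suppose that rational piecewise polynomials $\hat f_j,\hat g$ are given with

$$f_j\le\hat f_j\le f_j+\eta,\qquad0\le\hat g\le g\le\hat g+\eta.\tag{16}$$

**Theorem 4** *Suppose that (A1), (A2) and (16) hold, and that $T,\beta_j,\gamma_j$ are rational. Apply Algorithm 1 to $\hat f_j,\hat g$. Its outputs are feasible for the original (SP) and (DSP), and*

$$0\le I(w)-J(x)\le2^{-n}(1+\|x\|_1)+\eta(\|x\|_1+\|w\|_1),$$

$$0\le w-w^*\le(2^{-n}+\eta/\sigma)e^{AT}.$$

*Proof* The inequalities $\hat g\le g$ and $\hat f_j\ge f_j$ preserve feasibility. Returning to the original data changes the two objective values by at most $\eta\|x\|_1$ and $\eta\|w\|_1$. The first estimate thus follows from (12).

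By (13) and $w^*\ge c_\pi+a_\pi W$,

$$w-w^*\le2^{-n}+\eta/\sigma+A\int_0^t(w-w^*).$$

Lemma 1 and Gronwall's inequality give the second estimate. □

*Remark 2* Ordinary uniform approximations with rational error bound $\eta/3$ yield (16). For $f_j$, add $\eta/3$. For $g$, let $p$ be the approximation minus $\eta/3$. Enclose the roots of $p$ in short rational intervals on which $|p|\le\eta/3$. Take $\hat g=p$ on the remaining intervals where $p>0$, and $\hat g=0$ elsewhere.

For a fixed instance with $C^r$ data, Theorem 4 thus gives error $O(N^{-r})$ with $N$ stages. For data analytic near $[0,T]$, degree $O(\log(1/\epsilon))$ suffices, and error $\epsilon$ requires only polylogarithmically many stages.

For continuous data, Theorem 4 provides sequences with $J(x)\to V$ and $w\to w^*$ uniformly. The next result strengthens the primal convergence in [18, Theorems 4 and 5]. It also applies to the sequence constructed there.

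**Theorem 5** *Under (A1) and (A2), let $x^{(k)}$ be feasible with $J(x^{(k)})\to V$. Then the $L^1$ distance from $x^{(k)}$ to the set of optimal solutions tends to zero. If the optimal solution is unique almost everywhere, the whole sequence converges to it in $L^1$.*

*Proof* For feasible $x$, write $u_j=p_j(b+y)$ with a measurable probability vector $(p_0,\dots,p_q)$. At each time, move all weight from indices with $s_j>0$ to the least index with $s_j=0$. Call the resulting vector $p^*$. Define

$$-(y^*)'=\sum_ja_jp_j^*(b+y^*),\qquad y^*(T)=0,\qquad u_j^*=p_j^*(b+y^*).$$

This solution is feasible, and it is optimal by (5).

Let $M=\sum_j\int_{\{s_j>0\}}u_j$. Gronwall's inequality gives $\|y-y^*\|_\infty\le Ae^{AT}M$. Consequently,

$$\sigma\|x-x^*\|_1\le(2+ATe^{AT})M.$$

For every $\delta>0$, (5) and (14) imply

$$M\le\frac{V-J(x)}{\delta}+\|g\|_\infty e^{AT}\,\big|\{t:0<s_j(t)\le\delta\text{ for some }j\}\big|.$$

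The measure on the right tends to zero as $\delta\downarrow0$. Take $x=x^{(k)}$, let $k\to\infty$, and then let $\delta\downarrow0$. □

## 5 Examples

All three examples are worked out analytically, in reversed time.

*Example 1* Example 2 of [18] has $T=1$, $b=1-t$, and

$$c_1=\tfrac12-t,\qquad a_1=4,\qquad c_2=\tfrac13\big((1-t)^2-\tfrac13\big),\qquad a_2=\tfrac23.$$

Following activity 1 gives $W=(e^{4t}-1)/16+t/4$ and $W'=(1+e^{4t})/4$. Since

$$c_2+a_2W\le\frac29+\frac{e^{4t}-1}{12}<W',$$

this single arc is optimal. Hence

$$V=\frac{e^4+3}{64}=0.899971\ldots.$$

With $2^{20}$ subintervals, [18] obtains $0.8999630$ and the error bound $0.0002013$.

*Example 2 (quadratically many arcs are necessary).* For all $q,d\ge2$ there are a rational instance with $P=1$ and $g\equiv1$, and a number $\epsilon_0>0$, such that every policy with $J(x)\ge V-\epsilon_0$ has at least $\lfloor d/2\rfloor q^2/4$ arcs.

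Put

$$m=\lfloor q/2\rfloor,\qquad p=q-m,\qquad r=\lfloor d/2\rfloor,\qquad H=m+1,\qquad T=(pr+1)H,$$

and take all $\beta_j=1$. Divide the times $H,2H,\dots,prH$ into $p$ sets $E_i$ of size $r$. Let $\omega_i(t)=\prod_{\tau\in E_i}(t-\tau)$. By interpolation, choose $\psi_i$ of degree less than $r$ with

$$\psi_i(\tau)>0,\qquad\tfrac43\psi_i(\tau)^{3/2}=H|\omega_i'(\tau)|\qquad(\tau\in E_i).$$

For parameters $\Lambda>0$ and $\delta\ge0$, define

$$
\begin{aligned}
c_k&=1+\delta\big(k(H-2t)-k^2/2\big),&a_k&=k\delta&&(1\le k\le m),\\
c_{m+i}&=1+\Lambda\psi_i-\Lambda^3\omega_i^2,&a_{m+i}&=0&&(1\le i\le p).
\end{aligned}
$$

First take $\delta=0$ and let $\Lambda\to\infty$. The function $(c_{m+i}-1)^+$ is supported within $O(1/\Lambda)$ of $E_i$. The substitution $t=\tau+s/\Lambda$ shows that its integral near $\tau\in E_i$ tends to

$$\int_{\mathbb R}\big(\psi_i(\tau)-\omega_i'(\tau)^2s^2\big)^+ds=H.$$

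Hence $W(t)\to t+\nu H$ for $\nu H<t<(\nu+1)H$. The function $X=W+H-2t$ therefore tends to $k$ at $t=(\nu+1)H-k$, for $1\le k\le m$ and $0\le\nu\le pr$.

For general $\delta$,

$$c_k+a_kW=1+\frac\delta2\big(X^2-(X-k)^2\big).$$

Fix $\Lambda$ large and then $\delta>0$ small. The solution $W$ depends continuously on $\delta$. Thus activity $k$ is the unique maximizer at $(\nu+1)H-k$, and activity $m+i$ is the unique maximizer at each point of $E_i$. These finitely many strict inequalities survive a small rational perturbation of the coefficients.

Each integer $1,\dots,T-1$ now has a unique maximizer, and consecutive integers have different ones. Near each such integer, $s_j$ is bounded away from zero for all other activities. Since $b+y\ge1$, (5) shows that every policy sufficiently close to optimal must use the maximizer in each of these neighborhoods. It therefore has at least

$$T-1\ge prH\ge rq^2/4$$

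arcs. For $d=2$ and $P=1$, the worst-case count in Theorems 1 and 2 is thus $\Theta(q^2)$.

*Example 3 (relative error for profits that change sign).* The sum-of-square-roots problem asks whether $\xi=\sum_{i=1}^k\sqrt{n_i}$ exceeds $r$, for given positive integers $n_i$ and $r$. To our knowledge, no polynomial time algorithm for it is known; see [5, 7]. We reduce it to approximating $V$ within a factor 2, with $q=2$, $g\equiv1$ and continuous piecewise quadratic data.

Let

$$Q=\max_in_i,\qquad B=kQ+r,\qquad a=(2^k+2)B,\qquad T=3k+2.$$

Take $\beta_1=\beta_2=1$, $a_1=0$ and $a_2=a$. On $[3i-3,3i-1]$ put

$$c_1(t)=\frac{3Q^3}{4n_i}\Big(\frac{n_i}{Q^2}-(t-3i+2)^2\Big).$$

Its positive part has integral $\sqrt{n_i}$, and its endpoint values are nonpositive. Extend $c_1$ continuously by nonpositive linear pieces. Let $c_2=-aB$ on $[0,3k]$, let $c_2=-ar$ on $[3k+1,T]$, and interpolate linearly between them. This instance has polynomial length.

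Since $\xi\le B$, we have $W(3k)=\xi$. Also $V=W(T)$. If $\xi\le r$, then $W$ remains constant after time $3k$, and $V\le r$.

If $\xi>r$, then $\xi-r$ is a nonzero algebraic integer of degree at most $2^k$, whose conjugates have modulus at most $B$. Its norm has modulus at least one, so $\xi-r\ge B^{-2^k}$. On the last unit interval $(W-r)'=a(W-r)$, and therefore

$$V\ge(\xi-r)e^a\ge e^{2B}>4r.$$

Any number in $[V/2,2V]$ distinguishes the two cases.
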